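# The Asymptotic Length of Resolution Proofs of Regular Schemata Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L(n)$ be the length of a shortest resolution refutation of the $n$-th instance of an unsatisfiable regular propositional schema. We prove that $\lim L(n)/n$ cannot be computed within any constant factor, even on a class of schemata for which this limit always exists. The same gap holds when literals are counted instead of clauses. Consequently, no algorithm can generate, for every unsatisfiable regular schema, a rewrite system defined by recursion on the index whose refutations are within a constant factor of the shortest ones. The proof is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

In [3], Aravantinos and Peltier give two algorithms that turn a closed tableau for a regular schema $\phi$ into a finite rewrite system denoting a resolution refutation of each instance $\phi_n$. Such refutations serve as certificates, and as skeletons of cut-free proofs in the CERES method [5]. Their length matters for both purposes, and an example in [3] shows that it can differ greatly between the two algorithms. One would therefore like to generate the *best* schema of refutations, or at least one that is within a constant factor of the best. This looks plausible, since regular schemata are finite-state objects with a decidable satisfiability problem [2].

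We show that it is impossible. From a Turing machine $M$ and an integer $G$, we compute an unsatisfiable regular schema $\phi$ and an integer $\kappa$ with the following property. If $M$ halts, one rewrite system denotes refutations of all the $\phi_n$, of length at most $\kappa n+O(1)$. If $M$ does not halt, every refutation of $\phi_n$, schematic or not, has length at least $G\kappa n$ (Theorem 12).

The schemata involved are very simple: $\phi_n$ says that one of $n$ copies of a fixed clause set, which share some global atoms, raises a flag. For these *serial* schemata, rewrite systems that are asymptotically optimal within a factor $1+\varepsilon$ always exist, and they need no $\Delta$-variables (the formula variables of [3]). Yet no algorithm finds a system that is optimal within a constant factor, and no computable function bounds its size (Corollary 14). These two statements concern systems defined by recursion on the index, with or without $\Delta$-variables, such as those produced in [3]. Some restriction is necessary, because an arbitrary program can search for a shortest refutation once $n$ is known.

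For a single clause set, the minimal refutation length is computable, although NP-hard to approximate [1, 4]. Singh, Liew, Vinyals and Ganesh [14, Theorem 31] show that it is undecidable whether a family of formulæ has polynomial-size refutations, but there the family is printed by an arbitrary program. Condoluci [9] shows by a counting argument that clause variables are needed for more general schemata, which is a limit on expressiveness. Our result is a direct-sum statement, like those studied for communication and circuits in [10, 13]: the copies can share inferences, and the extent to which they can is uncomputable.

We use one deep theorem, due to Bowen, Chapman, Lubotzky and Vidick [7, 8]. It strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [11] and was proved in order to refute the Aldous–Lyons conjecture. The rest is elementary, and borrows three ideas. Section 2 adapts the counting argument of Morse and Hedlund [12]. Making the length of a proof count a set of expensive lemmata goes back to [1]. The lower bound uses random restrictions, as in [6].

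Section 1 fixes the terminology. Section 2 derives an undecidable covering problem from [7, 8]. Section 3 encodes this problem by a schema and turns small covers into short refutations, and Section 4 proves the converse. Section 5 contains the main theorem and its consequences, and Section 6 concludes.

## 1 Schemata and the cost of their refutations

We write $[n]=\{1,\dots,n\}$. Clauses are sets of literals. An *inference* derives the resolvent $C'\vee C$ from $\alpha\vee C'$ and $\neg\alpha\vee C$. We call $\alpha$ its *pivot*, $\neg\alpha\vee C$ its *negative premise* and $C$ its *side clause*. A *derivation* from a clause set is a sequence of clauses, each of which belongs to the set or is obtained from earlier ones by a designated inference. It is a *refutation* if it contains the empty clause $\bot$. Its *length* is its number of clauses, and its *size* is its number of occurrences of literals.

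We need only a small fragment of the regular schemata of [3]. A *global* atom has index $0$, which we omit. A *local* atom has an index $j\ge1$.

**Definition 1** A *serial schema* $\phi$ is given by a finite set $\Gamma$ of clauses on global atoms, and a finite set $A_j$ of clauses on global atoms and local atoms of one generic index $j$. A symbol $b$ is reserved and occurs in neither set. The $n$-th *instance* of $\phi$ is
$$\phi_n=\Gamma\cup\{b_0,\neg b_n\}\cup\bigcup_{j=1}^n\big(A_j\cup\{\neg b_{j-1}\vee o_j\vee b_j\}\big),$$
where $o_j$ is a local atom. The schema is *unsatisfiable* if all its instances are. In that case $L_\phi(n)$ and $S_\phi(n)$ denote the least length and the least size of a refutation of $\phi_n$. ◇

In the notation of [3], this is the regular schema $\Gamma\wedge b_0\wedge\neg b_{\mathtt n}\wedge\upsilon_{\mathtt n}$, with the rules $\upsilon_0\to\top$ and $\upsilon_{\mathtt i+1}\to A_{\mathtt i+1}\wedge(\neg b_{\mathtt i}\vee o_{\mathtt i+1}\vee b_{\mathtt i+1})\wedge\upsilon_{\mathtt i}$. It is in conjunctive normal form.

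Families of derivations are denoted by rewrite rules. Indices are numerals $k$ or expressions $\mathtt n+k$, and "$\cdot$" is concatenation.

**Definition 2** A *recursive system* is a finite set of rewrite rules for indexed symbols, which may take formulæ as arguments, together with a start expression of index $\mathtt n$. We require the following.

1. Each pair consisting of a symbol and a value of the index is covered by exactly one rule.
2. Every call in a right-hand side is to a lexicographically smaller pair (index, symbol), for a fixed ordering of the symbols.
3. For the symbols that denote derivations, each right-hand side is a concatenation of expressions denoting single clauses and of calls to such symbols.

The system is *propositional* if it uses no arguments. It *refutes* $\phi$ if, for every value $n$ of $\mathtt n$, the start expression rewrites to a refutation of $\phi_n$. We write $\mathrm{len}(n)$ for the length of this refutation. The system is *$G$-optimal* if, moreover, $\mathrm{len}(n)\le G\,L_\phi(n)+o(n)$. ◇

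Both algorithms of [3] produce recursive systems. On serial schemata, even the propositional ones are as good as one could wish.

**Proposition 3** *Let $\phi$ be an unsatisfiable serial schema. The limit $\rho(\phi)=\lim_n L_\phi(n)/n$ exists, and for every $G>1$ some propositional recursive system is $G$-optimal for $\phi$.*

PROOF. If $\Gamma\cup A_1$ is unsatisfiable, one refutation serves for all $n\ge1$ and the claim is trivial. Otherwise $\Gamma\cup A_1\cup\dots\cup A_n$ is satisfiable. Then all the clauses containing $b$ are needed to refute $\phi_n$, so $L_\phi(n)\ge n$.

Take a shortest refutation of $\phi_N$, where $N\ge1$, and restrict it by setting $b_N$ to false. Now restore $b_N$ in the initial clause that contained it and in the descendants of that clause. Since $\phi_N\setminus\{\neg b_N\}$ is satisfiable, we obtain a derivation $\Delta^N$ of $b_N$ from this set, of length at most $L_\phi(N)$.

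Let $\Delta^N[\mathtt n]$ result from adding $\mathtt n$ to the indices of the local atoms and of $b_0,\dots,b_N$. With start expression $d'_{\mathtt n}$, the rules
$$d_0\to b_0,\qquad d_j\to\Delta^j\quad(0<j<N),\qquad d_{\mathtt n+N}\to d_{\mathtt n}\cdot\Delta^N[\mathtt n],\qquad d'_{\mathtt n}\to d_{\mathtt n}\cdot\neg b_{\mathtt n}\cdot\bot \tag{1}$$
refute $\phi$, and $\mathrm{len}(n)\le nL_\phi(N)/N+O(1)$. Hence $L_\phi(n)/n$ converges to $\inf_N L_\phi(N)/N\ge1$, and a suitable $N$ gives a $G$-optimal system. ∎

## 2 An undecidable covering problem

**Definition 4** Let $\Sigma$ be a finite set of relation symbols of a common arity $r\ge2$. A *structure* on a finite set $V$ is a set $D$ of *facts* $P(v_1,\dots,v_r)$, with $P\in\Sigma$ and $v_1,\dots,v_r\in V$.

A *pattern* is a nonempty finite set of *constraints* $P(z_1,\dots,z_r)$ on variables. One of its variables, the *root*, must occur in every constraint. A *star query* $\psi$ is a nonempty finite set of patterns.

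An element $x\in V$ belongs to $\psi(D)$ if the variables of some pattern of $\psi$ can be mapped into $V$ so that the root goes to $x$ and every constraint goes to a fact of $D$. ◇

We ask how few facts suffice per element of $\psi(D)$.

**Example 5** Let $\psi$ consist of the patterns $\{P(z,z'),Q(z',z)\}$ and $\{Q(z,z'),P(z',z)\}$, both with root $z$. A single element needs two facts. Two elements can share the facts $P(1,2)$ and $Q(2,1)$, and so need only one each. ♣

For a free group $F$ with a fixed finite nonempty basis, let $B_t$ be the set of its elements of length at most $t$. We let groups act on the right.

**Theorem 6 ([7, 8])** *From a Turing machine $M$ one can compute a finitely generated free group $F$, an integer $c\ge1$, a family $\mathcal K$ of subsets of $B_c$ and a rational $\varepsilon>0$ with the following property. Call a point $x$ of an $F$-set* good *if $\{u\in B_c\mid xu=x\}\in\mathcal K$.*

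- *If $M$ halts, all the points of some nonempty finite $F$-set are good.*
- *Otherwise, the proportion of good points is at most $1-\varepsilon$ in every nonempty finite $F$-set.*

This is contained in Theorems 7.3 and 7.4 and the proof of Corollary 7.5 of [7]; Theorem 7.4 is proved in [8]. Those results give a subgroup test, that is, a probability distribution on finitely many conditions on the stabiliser of a random point. The test has a perfect finite action if $M$ halts. Otherwise every finite action passes with probability at most $1-\varepsilon$. We take $B_c$ to contain all the words that the test inspects, and $\mathcal K$ to express the conjunction of its conditions of positive probability.

The next lemma converts the gap $\varepsilon$ into an arbitrary factor. It also removes the requirement that the structure consist of permutations.

**Lemma 7** *From $M$ and an integer $G\ge1$ one can compute a star query $\psi$ such that:*

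1. *if $M$ halts, there is a structure $D$ on a nonempty set $X$ with $\psi(D)=X$ and $|D|\le|X|$;*
2. *otherwise, $|D|\ge G\,|\psi(D)|$ for every structure $D$.*

PROOF. Apply Theorem 6. Put $\beta=|B_c|$ and $\delta=\varepsilon/(4\beta)$. Choose $h\ge1$ with $(1+\delta)^h\ge G$, and let $R=ch$.

A *chart* of radius $t$ on $V$ is a map $f:B_t\to V\times[\beta]$. The two components of $f(w)$ are its *element* and its *colour*. We write $f^w$ for the map $v\mapsto f(wv)$, where it is defined, and $f|_t$ for the restriction of $f$ to $B_t$. A chart of radius $R$ is regarded as a fact of arity $r=|B_R|$: its colours form the relation symbol, and its elements are the arguments.

A *witness* for $x$ in $D$ is a chart $f$ of radius $2R$ such that the element of $f(1)$ is $x$ and, for every $w\in B_R$:

- (i) $f^w|_R\in D$;
- (ii) the set $K_w$ of those $u\in B_c$ for which $f(wu)$ and $f(w)$ have the same colour belongs to $\mathcal K$;
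- (iii) $f^{wu}|_{R-c}=f^w|_{R-c}$ for all $u\in K_w$.

Fix a colouring of $B_{2R}$ that is compatible with (ii) and (iii), and regard the elements of $f$ as variables. Then (iii) identifies some of the variables, and (i) is a set of constraints. The constraint for $w$ contains the variable of $f(1)$, at position $w^{-1}$, so we have a pattern. Let $\psi$ be the set of all these patterns. Then $x\in\psi(D)$ iff $x$ has a witness in $D$.

Suppose that $M$ halts, and let $X$ be a nonempty finite $F$-set whose points are all good. The graph joining $x$ to each $xu\ne x$ with $u\in B_c$ has degree less than $\beta$, so it has a proper colouring $\mathrm{col}:X\to[\beta]$. Put $f_x(w)=(xw,\mathrm{col}(xw))$ and $D=\{f_x|_R\mid x\in X\}$. We have $f_x^w=f_{xw}$ and $K_w=\{u\in B_c\mid xwu=xw\}$. Thus $f_x|_{2R}$ is a witness for $x$, which proves the first point.

If our construction yields no pattern at all, then $M$ does not halt. We then output instead the single pattern $\{P_1(z,z),\dots,P_G(z,z)\}$, for which the lemma is clear.

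For the second point, assume that $|D|<G|\psi(D)|$. We construct an $F$-set with a proportion of good points greater than $1-\varepsilon$. Choose a witness $f_x$ for each $x\in\psi(D)$, and put
$$Y_t=\{\,f_x^w|_t \mid x\in\psi(D),\ w\in B_t\,\}\qquad(0\le t\le R).$$
We have $|Y_0|=|\psi(D)|>0$ and $Y_R\subseteq D$. So some $t\le R-c$ satisfies $|Y_{t+c}|\le(1+\delta)|Y_t|$. Write $Y=Y_t$ and $Y'=Y_{t+c}$.

Every $y\in Y$ is the restriction of at least one member of $Y'$. Call $y$ *rigid* if there is exactly one such member, and denote it by $y^+$. At most $\delta|Y|$ members of $Y$ are not rigid. Hence at most $2\delta|Y|$ members of $Y'$ fail to restrict to a rigid member of $Y$.

Let $s$ be a generator or the inverse of one. For rigid $y,y'$, write $y\to_s y'$ if $(y^+)^s|_t=y'$. Suppose this holds, with $y=f_x^w|_t$ and $w\in B_t$. Rigidity gives $y^+=f_x^w|_{t+c}$, and then $y'^+=f_x^{ws}|_{t+c}$. It follows that $y'\to_{s^{-1}}y$. So $\to_s$ and $\to_{s^{-1}}$ are mutually inverse partial injections. Extend $\to_s$ to a permutation of $Y$ for each generator $s$. This makes $Y$ an $F$-set.

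For each $y\in Y$, fix a representation $y=f_x^w|_t$ with $w\in B_t$. For $u\in B_c$, put $y_u=f_x^{wu}|_{t+c}\in Y'$. The map $y\mapsto y_u$ is injective, because $y=(y_u)^{u^{-1}}|_t$. Therefore, for all but at most $2\delta\beta|Y|=\varepsilon|Y|/2$ points $y$, every $y_u|_t$ with $u\in B_c$ is a rigid member of $Y$.

For such a point, induction on the length of $u$ gives $yu=f_x^{wu}|_t$ for all $u\in B_c$. If $u\in K_w$, then $yu=y$ by (iii). If $u\notin K_w$, then $yu$ and $y$ have different colours at $1$. By (ii), $y$ is good. Hence $M$ halts. ∎

## 3 From queries to schemata

Throughout Sections 3 and 4, we fix an integer $\gamma\ge1$ and a star query $\psi$ of arity $r$ over $\Sigma$. Let $d$ bound the number of variables of each pattern.

### 3.1 The schema

Define, in this order,
$$m=24\gamma r,\qquad T=2|\psi|\big(d+(rm)^d\big),\qquad E=\Sigma\times[T],$$
$$k=60\gamma Tr|E|,\qquad \ell=rk,\qquad \nu=d(1+r|E|)+2^{1+r|E|},$$
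$$U=k\ell|E|+4^\nu+2,\qquad J=rU.$$
The members of $E$ are called *types*: each relation symbol comes in $T$ copies. The members of $[r]$ are called *ports*.

Besides the $b_j$, we use the following atoms, where $e\in E$, $p\in[r]$, $q,u\in[U]$, $v\in[\ell]$ and $i\in[J]$:

- the local atoms $o_j$, $s^{e,p}_j$ and $a^{e,p,q}_j$;
- the global atoms $\theta^{e,u,v}$, $y^{e,u}$, $w^i$, and $g^{e,t}$ for $0<t<\ell$;
- a global atom $h^\chi$ for each *profile* $\chi$, that is, each truth assignment to the symbols $o$ and $s^{e,p}$.

We write $\neg\chi_j$ for the clause that is false exactly when the index $j$ has the profile $\chi$.

Consider a family of profiles $(\chi_z)$, indexed by the variables of a pattern. It is *uncovered* if both of the following hold:

- $o$ is true in the profile of the root;
- there are no constraint $P(z_1,\dots,z_r)$ of the pattern and no $\tau\in[T]$ such that $s^{(P,\tau),p}$ is true in $\chi_{z_p}$ for all $p$.

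**Definition 8** The serial schema $\phi=\phi(\psi,\gamma)$ has the following clauses, for all values of the superscripts.

- (C1) $b_0$, $\ \neg b_n$, and $\neg b_{j-1}\vee o_j\vee b_j$.
- (C2) $\neg\chi_j\vee h^\chi$.
- (C3) $\bigvee_z\neg h^{\chi_z}$, for each pattern and each uncovered family $(\chi_z)$.
- (C4) $\neg s^{e,p}_j\vee a^{e,p,q}_j$.
- (C5) $\bigvee_u y^{e,u}$, $\ \neg y^{e,u}\vee\theta^{e,u,v}$, and the unit clauses $w^i$.
- (C6) For $t\in[\ell]$, with $p$ the port congruent to $t$ modulo $r$,
$$\bigvee_q\neg a^{e,p,q}_j\ \vee\ \bigvee_v\neg\theta^{e,u,v}\ \vee\ \bigvee_i\neg w^i\ \vee\ \neg g^{e,t-1}\vee g^{e,t},$$
where the literals $\neg g^{e,0}$ and $g^{e,\ell}$ are omitted. ◇

The purpose of (C4)–(C6) is to make every *fact clause*
$$F^e(j_1,\dots,j_r)=\neg s^{e,1}_{j_1}\vee\dots\vee\neg s^{e,r}_{j_r}$$
derivable, at a price that must be paid again for each tuple. It is cheapest to merge the side literals of $r$ indices first and to eliminate them only once. The clauses (C2) and (C3) then yield $\neg o_x$ whenever the derived facts place $x$ in the answer to $\psi$. The atoms $w^i$ are there to make size behave like length.

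### 3.2 From small structures to short refutations

Put $\kappa=12\,TU\ell$.

**Lemma 9** *The schema $\phi$ is unsatisfiable. Suppose, moreover, that some structure $D$ on a nonempty set $X$ satisfies $\psi(D)=X$ and $|D|\le|X|$. Then a propositional recursive system refutes $\phi$ with $\mathrm{len}(n)\le\kappa n+O(1)$, using clauses of at most $3J$ literals.*

PROOF. We first derive $F^e(j_1,\dots,j_r)$, where the indices need not be distinct. Let
$$K=\bigvee_{p,q}\neg a^{e,p,q}_{j_p}\vee\bigvee_i\neg w^i .$$
For each $u$, resolve the $\ell$ clauses (C6) on the atoms $g^{e,t}$, using the index $j_p$ at port $p$. This gives $K\vee\bigvee_v\neg\theta^{e,u,v}$ in $\ell-1$ inferences. Another $\ell$ inferences with (C5) give $K\vee\neg y^{e,u}$. Resolving these $U$ clauses with $\bigvee_u y^{e,u}$ gives $K$. Finally, $2rU$ inferences with (C4) and the units $w^i$ give the fact clause. The total is $2U\ell+2rU\le3U\ell$ inferences, and no clause has more than $2J+U+2\le3J$ literals.

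Next, let $D$ be any structure on a set of indices, and let $x\in\psi(D)$ through a pattern and a map $z\mapsto j_z$. Consider the following clauses:

- (C2) for the indices $j_z$, and (C3);
- $F^{(P,\tau)}(j_{z_1},\dots,j_{z_r})$ for all constraints $P(z_1,\dots,z_r)$ of the pattern and all $\tau$.

They imply $\neg o_x$. Indeed, if $o_x$ and the fact clauses are true, then the profiles of the $j_z$ form an uncovered family, which contradicts (C2) and (C3). They are also satisfiable: give every index the all-false profile, and make only the corresponding $h^\chi$ true. They contain at most $\nu$ atoms. Resolution derives a subclause of every non-tautological consequence, so it derives $\neg o_x$. This takes at most $4^\nu$ inferences, on clauses of at most $2\nu\le3J$ literals.

Apply this to the structure $\{P(j,\dots,j)\mid P\in\Sigma\}$ on $\{j\}$. It shows that every $\neg o_j$ is derivable. By (C1), so is every $b_j$, and $\phi$ is unsatisfiable.

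Finally, let $D$ be as in the statement, with $X=[N]$. Derive the $T|D|$ fact clauses once each, then $\neg o_1,\dots,\neg o_N$, and then $b_N$ from $b_0$. This takes at most $N(3TU\ell+4^\nu+2)\le4TU\ell N$ inferences. With the initial clauses used, we have a derivation $\Delta^N$ of length at most $\kappa N$. Insert it in the system (1), taking for $\Delta^j$, $j<N$, the derivations of the previous paragraph. ∎

## 4 From refutations to structures

We shall read a structure off an arbitrary refutation, and show that it places at least half of the indices in the answer to $\psi$.

### 4.1 Covering by boxes

A refutation may use different tuples in the $T$ copies of a relation. The next lemma lets us pass to the facts on which at least half of the copies agree.

**Lemma 10** *Let $D_1,\dots,D_T$ be structures on $V$, and let $D$ consist of the facts that belong to at least $T/2$ of them. Let $x\in V\setminus\psi(D)$. Assume that the numbers of facts of $D_1,\dots,D_T$ containing $x$ add up to at most $mT/2$. Then each type $e$ can be given a* box *$V^{e,1}\times\dots\times V^{e,r}\subseteq V^r$ so that:*

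- *(B1) for every $e$ there is a port $p$ with $V^{e,p}\subseteq\{x\}$;*
- *(B2) if $P(v_1,\dots,v_r)\in D_\tau$, then $(v_1,\dots,v_r)$ is not in the box of $(P,\tau)$;*
- *(B3) for every pattern, and every map $z\mapsto v_z$ into $V$ that sends its root to $x$, there are a constraint $P(z_1,\dots,z_r)$ and a $\tau$ such that $(v_{z_1},\dots,v_{z_r})$ is in the box of $(P,\tau)$.*

PROOF. We define at most $|\psi|(d+(rm)^d)=T/2$ boxes, using a fresh $\tau$ each time. For the remaining types, all the sets $V^{e,p}$ are empty.

At least $T/2$ values of $\tau$ are *sparse*, meaning that at most $m$ facts of $D_\tau$ contain $x$. For a sparse $\tau$, let $N_\tau$ be the set of arguments of those facts. Then $|N_\tau|\le rm$.

For each pattern $\pi$ and each variable $z$ of $\pi$ other than the root, take a fresh sparse $\tau=\tau(\pi,z)$. Choose a constraint of $\pi$ that contains $z$, and let $P$ be its symbol. The box of $(P,\tau)$ has the factor $\{x\}$ at one port occupied by the root, $V\setminus N_\tau$ at one port occupied by $z$, and $V$ at the other ports. It satisfies (B1) and (B2).

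These boxes ensure (B3), except possibly for the maps such that $v_z\in N_{\tau(\pi,z)}$ for all non-root $z$. There are at most $(rm)^d$ such maps for each pattern. Since $x\notin\psi(D)$, each of them sends some constraint to a fact $P(v_1,\dots,v_r)\notin D$. This fact is missing from more than $T/2$ of the $D_\tau$, so it is missing for a fresh $\tau$. Give $(P,\tau)$ the box $\{v_1\}\times\dots\times\{v_r\}$. Condition (B1) holds because the constraint contains the root. ∎

### 4.2 The lower bound

The *weight* of an inference with side clause $C$ is $\|C\|=\min(|C|,J)$. The weight of a refutation is the sum of the weights of its inferences. A side clause is contained in the resolvent, so a refutation of weight $W$ has size at least $W$ and length at least $W/J$.

**Lemma 11** *Assume that $|D|\ge13\gamma\,|\psi(D)|$ for every structure $D$. Then, for $n\ge1$, every refutation of $\phi_n$ has weight greater than $\gamma TU\ell Jn$.*

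PROOF. Suppose that some refutation has weight at most $\gamma TU\ell Jn$.

*Step 1: a random restriction.* Choose uniformly and independently
$$u_e\in[U]\ \ (e\in E),\qquad v\in[\ell],\qquad q\in[U],\qquad i\in[J],\qquad t_0\in\{0,r,\dots,(k-1)r\}.$$
Let $\sigma$ be the following partial assignment.

- The atoms $y^{e,u}$ and $\theta^{e,u,v'}$, for all $v'$, are true if $u=u_e$ and false otherwise.
- All the $w^{i'}$ are true, and so are all the $a^{e,p,q'}_j$ with $q'\ne q$.
- The atom $g^{e,t}$ is true for $t\le t_0$ and false for $t\ge t_0+r$.

The remaining atoms $g^{e,t}$ are the *free atoms of type $e$*. Put $\lambda_e=\neg\theta^{e,u_e,v}$. A clause is *alive* if $\sigma$ makes none of its literals true. For a fixed clause $C$ and a fixed type $e$, we have four estimates.

- (P1) If $C$ is alive and contains $\lambda_e$, then all its literals $\neg\theta^{e,u,v'}$ have $u=u_e$. This leaves at most one of the $U$ values of $u_e$.
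- (P2) If $C$ is alive and contains a free atom of type $e$, then either the least $t$ with $g^{e,t}\in C$ or the greatest $t$ with $\neg g^{e,t}\in C$ lies strictly between $t_0$ and $t_0+r$. This leaves at most two of the $k$ values of $t_0$.
- (P3) We have $\neg w^i\in C$ for at most $\|C\|$ of the $J$ values of $i$.
- (P4) The clause $C$ contains some literal $\neg a^{e',p,q}_j$ for at most $\min(|C|,U)\le\|C\|$ of the $U$ values of $q$.

An inference with side clause $C$ is a *key inference of type $e$* if its pivot is $\theta^{e,u_e,v}$ and $\neg w^i\in C$. An inference is *exceptional* if $C$ is alive and one of the following holds.

- (X1) It is a key inference of some type $e$, and $C$ contains a free atom of type $e$ or some $\lambda_{e'}$ with $e'\ne e$.
- (X2) Its pivot is of the form $a^{e,p,q}_j$, and $C$ contains $\neg w^i$ and some $\lambda_{e'}$.
- (X3) Its pivot is $w^i$, and $C$ contains some $\neg a^{e,p,q}_j$ and some $\lambda_{e'}$.

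By (P3), a given inference is a key inference with probability at most $\|C\|/(U\ell J)$. By (P1), (P2) and independence, it satisfies (X1) with probability at most
$$\frac{\|C\|}{U\ell J}\Big(\frac2k+\frac{|E|}U\Big).$$
By (P1), (P3) and (P4), each of (X2) and (X3) has probability at most $\|C\|\,|E|/(U^2J)$. So the inference is exceptional with probability at most
$$\frac{\|C\|}{U\ell J}\Big(\frac2k+\frac{3\ell|E|}U\Big)\le\frac{\|C\|}{U\ell J}\cdot\frac5k .$$
Summing over all inferences, we expect at most $\gamma Tn$ key inferences and at most $5\gamma Tn/k$ exceptional ones.

Define a set $Z\subseteq[n]$ as follows. For each exceptional inference and each pair $(e,p)$, put in $Z$ the least $j$, if there is one, such that $\neg a^{e,p,q}_j$ occurs in the negative premise. The expectation of $|Z|$ is at most $5\gamma Tr|E|n/k=n/12$. By Markov's inequality, we can fix the random choices so that there are at most $3\gamma Tn$ key inferences and $|Z|\le n/4$.

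*Step 2: the structure.* Let $V=([n]\setminus Z)\cup\{*\}$. Put $\bar\jmath=*$ for $j\in Z$, and $\bar\jmath=j$ otherwise.

Each key inference, of type $e=(P,\tau)$ and with side clause $C$, contributes one fact $P(v_1,\dots,v_r)$ to a structure $D_\tau$ on $V$. Here $v_p=\bar\jmath$ for the least $j$ such that $\neg a^{e,p,q}_j\in C$, and $v_p=*$ if there is no such $j$.

We have $\sum_\tau|D_\tau|\le3\gamma Tn$. Hence the structure $D$ of Lemma 10 has at most $6\gamma n$ facts, and the hypothesis gives $|\psi(D)|<n/2$. Moreover, at most $n/4$ elements occur in more than $mT/2=12\gamma rT$ facts, counted over all the $D_\tau$. So some $x\in[n]\setminus Z$ satisfies the assumptions of Lemma 10. Fix this $x$, and the boxes that the lemma provides.

*Step 3: a family of interpretations.* A *choice* is a function $\mu:E\to[r]$ such that $*\notin V^{e,\mu(e)}$ for all $e$. Choices exist by (B1). For each choice $\mu$, extend $\sigma$ to an interpretation $I_\mu$ as follows.

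- The atom $b_j$ is true iff $j<x$, and $o_j$ is true iff $j=x$.
- The atoms $s^{e,p}_j$ and $a^{e,p,q}_j$ are true iff $\bar\jmath\in V^{e,p}$.
- The atom $h^\chi$ is true iff $\chi$ is the profile of some $j\in[n]$.
- The atom $g^{e,t}$ is true iff $t<t_0+\mu(e)$.

Clearly $I_\mu$ satisfies (C1), (C2), (C4) and (C5). Suppose that it falsified a clause (C3). Then each $\chi_z$ would be the profile of an index $j_z$, and the index of the root would be $x$. By (B3), applied to $z\mapsto\bar\jmath_z$, the family would not be uncovered. So (C3) holds too. Finally, a clause (C6) can be false only if $u=u_e$ and $t=t_0+\mu(e)$, and in that case its port is $\mu(e)$.

*Step 4: an invariant.* We prove the following by induction along the refutation, for all choices simultaneously.

> If a clause of the refutation is false in $I_\mu$, then for some $e$ and $j$ it contains the three literals $\neg w^i$, $\lambda_e$ and $\neg a^{e,\mu(e),q}_j$.

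For initial clauses, this follows from Step 3. If a resolvent is false in $I_\mu$, then so is one of its premises, which therefore contains such a triple. We are done if the three literals pass to the resolvent. Otherwise, that premise is the negative premise $\neg\alpha\vee C$, and $\neg\alpha$ belongs to the triple. We show that this cannot happen.

The clause $C$ is alive, because it is false in $I_\mu$. Suppose that the inference were exceptional. The least $j'$ such that $\neg a^{e,\mu(e),q}_{j'}$ occurs in $\neg\alpha\vee C$ would then be in $Z$. That literal is false, so we would have $*\in V^{e,\mu(e)}$, contrary to the definition of a choice. Hence the inference is not exceptional.

By (X2) and (X3), it follows that $\neg\alpha=\lambda_e$. Since $\neg w^i\in C$, we have a key inference of type $e$. By (X1), $C$ contains no free atom of type $e$ and no $\lambda_{e'}$ with $e'\ne e$.

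Let $P(v_1,\dots,v_r)$ be the fact contributed by this inference. By (B2), there is a port $p$ with $v_p\notin V^{e,p}$. Any literal $\neg a^{e,p,q}_{j'}$ of $C$ is false in $I_\mu$, so that $\bar{\jmath}'\in V^{e,p}$. By the definition of $v_p$, the clause $C$ can therefore contain no such literal, and $v_p=*$. In particular, $*\notin V^{e,p}$.

Thus changing the value of $\mu$ at $e$ to $p$ gives a choice $\mu'$. The interpretations $I_\mu$ and $I_{\mu'}$ differ only on free atoms of type $e$, so $\lambda_e\vee C$ is false in $I_{\mu'}$ as well. By the induction hypothesis, it contains $\lambda_{e'}$ and $\neg a^{e',\mu'(e'),q}_{j'}$ for some $e'$ and $j'$. Necessarily $e'=e$. Then $C$ contains $\neg a^{e,p,q}_{j'}$, which we have just excluded. This proves the invariant.

The empty clause is false in every $I_\mu$ and contains no literal. This contradiction proves the lemma. ∎

## 5 Uncomputability

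**Theorem 12** *From a Turing machine $M$ and an integer $G\ge1$, one can compute an unsatisfiable serial schema $\phi$ and positive integers $\kappa,\omega$ such that:*

1. *if $M$ halts, then $L_\phi(n)\le\kappa n+O(1)$ and $S_\phi(n)\le\kappa\omega n+O(1)$, and one propositional recursive system achieves both bounds;*
2. *if $M$ does not halt, then $L_\phi(n)\ge G\kappa n$ and $S_\phi(n)\ge G\kappa\omega n$ for all $n$.*

PROOF. Let $\gamma=36G$, and let $\psi$ be given by Lemma 7 for $M$ and the factor $13\gamma$. Take $\phi=\phi(\psi,\gamma)$, $\kappa=12TU\ell$ and $\omega=3J$. Unsatisfiability and the first point follow from Lemma 9.

If $M$ does not halt, Lemma 11 shows that for $n\ge1$ every refutation of $\phi_n$ has weight greater than $\gamma TU\ell Jn=G\kappa\omega n$. Its size is at least its weight, and its length is at least its weight divided by $J$. ∎

To apply this to the generation of proofs, we need to be able to evaluate a given system.

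**Lemma 13** *From a recursive system one can compute a value in $\mathbb Q\cup\{\infty\}$, its* rate*, which lies between $\liminf\mathrm{len}(n)/n$ and $\limsup\mathrm{len}(n)/n$ whenever the system refutes a schema.*

PROOF. By Conditions 1 and 3 of Definition 2, the length of the derivation denoted by a call depends only on its symbol and its index. For large $n$, the length at index $n$ is a constant plus a sum of such lengths at indices $n-n'$, with constant shifts $n'\ge0$. By Condition 2, the dependencies with $n'=0$ are acyclic.

Hence $H(\xi)=\sum_n\mathrm{len}(n)\xi^n$ is a rational function, computable from the rules. If it has a pole in $(0,1)$, then $\limsup\mathrm{len}(n)/n=\infty$, and we let the rate be $\infty$. Otherwise the series converges on $[0,1)$, since its coefficients are nonnegative. We then let the rate be $\lim_{\xi\to1^-}(1-\xi)^2H(\xi)$. The required bounds follow from $\sum_n n\xi^n=\xi/(1-\xi)^2$. ∎

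**Corollary 14** *Let $G>1$ be rational, and let $\phi$ range over the unsatisfiable serial schemata.*

1. *No algorithm computes from $\phi$ a rational number between $\rho(\phi)$ and $G\rho(\phi)$. The same holds with the upper or the lower limit of $S_\phi(n)/n$ in place of $\rho(\phi)$.*
2. *No algorithm computes from $\phi$ a $G$-optimal recursive system, although one always exists.*
3. *No computable function of $\phi$ bounds the description length of the smallest $G$-optimal recursive system.*

PROOF. Given $M$, apply Theorem 12 with an integer $G'>G$. A number as in the first point is at most $G\kappa$ if $M$ halts, and at least $G'\kappa$ otherwise. For size, multiply both thresholds by $\omega$. The same dichotomy holds for the rate of a $G$-optimal system. So an algorithm as in the first or second point would decide the halting problem. The existence of $G$-optimal systems is Proposition 3.

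For the third point, assume that a computable bound is available. List the systems that respect this bound and have rate at most $G\kappa$; there are finitely many up to renaming. If $M$ halts, one of them refutes $\phi$. If $M$ does not halt, none does. Rewriting terminates by Condition 2, so the failure of a system to refute $\phi$ can be detected by trying $n=0,1,2,\dots$ in turn. The non-halting machines would then be recursively enumerable, which is false. ∎

## 6 Conclusion

For regular schemata, the existence of refutations is a finite-state question, but their optimal cost is not computable. This already holds for $n$ copies of one clause set that share some global atoms and are linked by a single chain. On this class, rewrite systems without $\Delta$-variables approach the optimal length as closely as desired. However, they may have to treat the indices in blocks whose length exceeds every computable bound. Thus no refinement of the algorithms of [3] that outputs recursive systems can come with a constant-factor guarantee.

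Three questions remain. First, the width of our initial clauses is independent of $n$ but depends on $M$ and $G$, and we do not know whether Theorem 12 holds for schemata in 3-CNF. Second, our lower bound is specific to resolution, and the situation may be different in calculi that can abbreviate formulæ. Third, we have shown that $\rho(\phi)$ cannot be computed uniformly in $\phi$, and it is open whether it is an uncomputable real number for some single schema.
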